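# The Approximation Threshold for Scheduling Series-Parallel Graphs of Sequential or Monotonic Malleable Tasks Is 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series-parallel task graph describes a program built from nested forks and joins. We consider the non-preemptive scheduling of such graphs on identical processors whose number is part of the input. We prove that the makespan is NP-hard to approximate within $2-\varepsilon$, even if all tasks are sequential and have polynomially bounded lengths. Hence, unless P = NP, neither Graham's ratio 2 nor the ratio $2+\varepsilon$ known for monotonic malleable tasks can be brought below 2 on this class. With $k\ge2$ levels of nested parallelism, the lower bound is $2-2^{1-k}-\varepsilon$. We also consider batches of independent programs, each a sequence of monotonic malleable tasks and of parallel loops with identical iterations. When every task is short compared with the optimum, their threshold is exactly $\frac32$. The upper bound comes from a two-shelf algorithm.

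**Key words.** Scheduling, malleable tasks, series-parallel graphs, hardness of approximation, performance guarantee

**AMS subject classifications.** 68Q17, 68W25, 90B35

## 1. Introduction

Mounié, Rapine and Trystram [17] gave a $(\frac32+\varepsilon)$-approximation for independent monotonic malleable tasks. They asked what can be done for structured precedence graphs, and they pointed to the hierarchical nature of the model. Series-parallel graphs are the natural setting for both questions, since they are the graphs obtained by composing programs hierarchically, in sequence or in parallel. They also seem to offer good prospects for beating list scheduling. They have a decomposition tree, and the known hardness proofs encode an arbitrary graph in the precedence relation, which is impossible here. We show that this structure nevertheless gives no improvement.

An instance consists of $m$ identical processors, $n$ tasks and a partial order on the tasks. Task $i$ takes time $t_{i,p}>0$ on $p$ processors, and all these values are listed in the input. A schedule gives each task a starting time and a set of processors, not necessarily contiguous, which it occupies exclusively and without interruption. A task may start only when its predecessors have completed. We write OPT for the minimum makespan. A task is *sequential* if $t_{i,p}$ does not depend on $p$. The *grain* of an instance is $\max_i t_{i,1}/\mathrm{OPT}$.

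The *depth* of a series-parallel graph is its number of nested levels of parallel composition. A *batch* is a set of independent programs, each a sequence of parallel loops and monotonic malleable tasks. Formal definitions are in Section 2.2.

**THEOREM 1.1.** *Fix $k\ge2$ and $\varepsilon,\theta>0$. When $m$ is part of the input, it is NP-hard to approximate OPT within $2-2^{1-k}-\varepsilon$ on series-parallel graphs of depth at most $k$. This holds for sequential tasks with polynomially bounded integer lengths and grain at most $\theta$. For $k=2$ it holds for batches.*

The upper bounds of Graham [7] and of Jansen and Ohnesorge [11] therefore give the exact threshold.

**COROLLARY 1.2.** *Unless P = NP, the infimum of the ratios achievable in polynomial time on series-parallel graphs, with $m$ part of the input, is 2. This is true both for sequential tasks and for monotonic malleable tasks.*

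Our second result matches the lower bound for batches.

**THEOREM 1.3.** *For every $\varepsilon>0$ there are $\theta>0$ and a deterministic polynomial-time algorithm with guarantee $\frac32+\varepsilon$ on batches of grain at most $\theta$.*

Section 2 reviews earlier work and collects basic properties. Section 3 describes the reduction, and Section 4 the algorithm.

## 2. Preliminaries

### 2.1. Related works

For sequential tasks and arbitrary precedence constraints, list scheduling has guarantee $2-1/m$ [7]. The classical lower bound is $4/3$ [14]. Svensson [20] raised it to $2-\varepsilon$ under a variant of the Unique Games Conjecture. Jansen and Ohnesorge [11] recently proved NP-hardness of the ratio $2-\varepsilon$, adapting a reduction of Bazzi and Norouzi-Fard [2]. These reductions need general precedence graphs. The series-parallel case is NP-hard even for unit tasks [6], but to our knowledge an approximation scheme had not been excluded.

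Monotonic malleable tasks are now often called moldable. They admit approximation schemes when they are independent [10] or when the order has bounded width [8]. Lepère, Trystram and Woeginger [15] obtained $(3+\sqrt5)/2+\varepsilon$ for series-parallel graphs. The best previous guarantee we know, even for batches, is the general bound $2+\varepsilon$ of [11].

We use several existing ideas.

- Jiang and Li [12] reduced vertex cover to the shortest common supersequence problem and amplified the gap by a product. Fixed alphabets are considered in [3]. We need a different gap, in which the words of a positive instance agree after being shifted rigidly.
- Das and Sun [4] encode a letter by a chain of tasks of a given frequency, in a reduction from supersequences to scheduling with a resource. Frequencies were used earlier for job shops [5, 16]. Our problem has no resource and no rigid parallel task, so the conflicts must be created differently.
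- The algorithm uses dual approximation [9], the knapsack and two shelves of [17], and random delays [13]. Reserve processors and a clock that can be stopped are also used in [11].

The only hardness result we assume is the gap version of bounded-degree vertex cover [1, 18].

### 2.2. Notations and basic properties

The *allotment* of a task is its number $p$ of processors, and its *work* is $p\,t_{i,p}$. The task is *monotonic* if its time is non-increasing and its work is non-decreasing in $p$. Sequential tasks are monotonic, and we always run them on one processor.

Execution intervals are half-open. The *span* of a set of tasks runs from its first start to its last completion. The *load* at a date is the number of processors in use. Since allocations need not be contiguous, processors can be assigned whenever the load never exceeds $m$.

**DEFINITION 2.1.** A single task is a series-parallel graph of depth 0. In the *series composition* of several graphs, every task of each graph precedes every task of the next, and the depth is their maximum depth. The *parallel composition* is their disjoint union, and its depth is their maximum depth plus one.

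**DEFINITION 2.2.** A *loop* is a set of independent sequential tasks of equal length. A *stage* is a loop or a single monotonic malleable task. A *program* is a series composition of stages, and a *batch* is a parallel composition of programs.

A word *contains* another if the latter is a subsequence of it.

**PROPERTY 1.** *Consider finitely many words. Suppose the letters of each word are assigned disjoint intervals of the line, from left to right. Among all intervals assigned to occurrences of a letter $a$, let $N_a$ be the maximum number of pairwise disjoint ones. Then some word of length $\sum_aN_a$ contains all the words.*

*Proof.* By the usual greedy argument for intervals, $N_a$ points suffice to meet all intervals of the letter $a$. Label these points $a$, and read all the labels from left to right. □

**PROPERTY 2.** *A program having a schedule of length $D$ and work $W$ can be executed on any $p\le m$ processors in time $(W+(p-1)D)/p$, without increasing its work.*

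*Proof.* It suffices to treat one stage. A loop of $h$ tasks of length $t$ takes time $\lceil h/p\rceil t\le(ht+(p-1)t)/p$. A malleable task with allotment at most $p$ is left unchanged. Any other task, of work $w$, takes time at most $w/p$ on $p$ processors, by monotony. □

**PROPERTY 3.** *Consider a first set of programs having schedules of length at most $D$ and total work $W$. Consider a second set having work at most $D'$ each and $W'$ in total. If $2W+W'\le2pD$, all of them can be executed on $p$ processors in time $2D+D'$.*

*Proof.* A program of the first set with work $W_i\ge D$ gets $\lfloor W_i/D\rfloor$ processors of its own. It ends by $2D$, by Property 2.

Let $p'$ processors remain, and let $W''$ be the remaining work of the first set. Then $2W''+W'\le2p'D$, so $p'\ge1$ if any program remains. Run each remaining program on a single processor, which takes at most its work. Assign them greedily, beginning with the first set. Those of the first set start by $D$ and last less than $D$. The others start by $2D$. □

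## 3. Description of the reduction

### 3.1. Principle

Monotony is not inherited by composition: a loop of $M$ unit tasks takes time 1 on $M$ processors and time 2 on $M-1$. A small amount of other work can therefore halve the speed of a sequence of such loops while it runs.

We build chains whose disturbing tasks, called *red*, can be grouped into a negligible fraction of the time in a positive instance. In a negative instance they cover almost the whole length of a chain. The construction has four steps.

1. Obtain a small gap for a problem on words over a fixed alphabet.
2. Amplify the gap by a product.
3. Turn the words into chains with red tasks.
4. Run the chains beside a sequence of loops, and nest the construction.

### 3.2. A gap problem on words

Let $X$ be a finite set of words of common length $L$, with positions numbered from 0. Given delays $s_x\in\{0,\dots,L-1\}$, *column* $i$ is the set of letters $\{x[(i-s_x)\bmod L]:x\in X\}$. Let $\operatorname{col}(X)$ be the minimum, over all delays, of the average size of the $L$ columns. Writing $x^r$ for $r$ consecutive copies of $x$, define

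$$\operatorname{scs}^*(X)=\inf\Big\{\frac{|z|}{rL}\ :\ r\ge1,\ z\text{ contains }x^r\text{ for all }x\in X\Big\}.$$

Replacing $z$ by a power of itself shows that $r$ may be taken arbitrarily large.

**LEMMA 3.1.** *There are constants $K_0$ and $\zeta>0$ such that the following is NP-hard. Given $X_0$ over $K_0$ letters and a rational $R_0\in[1,2]$, distinguish $\operatorname{col}(X_0)\le R_0$ from $\operatorname{scs}^*(X_0)\ge(1+\zeta)R_0$.*

*Proof.* By [1, 18], for some constant degree bound and some $\gamma_0>0$, the following is NP-hard. Given a graph of that degree on $\nu_0$ vertices and an integer $c$, distinguish whether its minimum vertex cover has size at most $c$ or at least $c+\gamma_0\nu_0$.

Delete isolated vertices, and complete each edge to a triangle with a new vertex. The minimum number of vertices whose removal makes the new graph bipartite equals the original vertex cover number. Indeed, every triangle must be met, and removing a vertex cover leaves a forest.

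The new graph has vertices $0,\dots,\nu-1$, none isolated, and at most $3\nu$ edges. The number of removals needed is at most $c$ or at least $c+\gamma\nu$, for a constant $0<\gamma\le1$. We may assume $c+\gamma\nu\le\nu$.

*Construction.* Fix an even integer $q\ge1350/\gamma$. Put $Q=q\nu$, $\ell=\lceil\log_2Q\rceil$ and $A=8^q$. We choose words $\beta_0,\dots,\beta_{Q-1}$ of length $\ell$ over $A$ letters, no two having a common subsequence of length $h=\lceil\ell/q\rceil$. Each chosen word excludes at most

$$\binom{\ell}{h}^2A^{\ell-h}\le2^{-\ell}A^\ell$$

words. So a greedy search, as in [19], succeeds in polynomial time.

Let $\omega=\beta_0\cdots\beta_{Q-1}$, and call its factors $\beta_i$ *blocks*. For a vertex $v$, obtain $\omega_v$ by replacing block number $qv+q/2$ with $\star^\ell$, where $\star$ is a new letter. Set

$$X_0=\{\omega\omega\}\cup\{\omega_u\omega_v:uv\text{ an edge},\ u<v\},\qquad R_0=1+\frac{\nu+c}{2Q}.$$

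*Positive instances.* Partition the vertices into independent sets $V',V''$ and a set $C$ with $|C|\le c$. Delay each edge word by 0 or $Q\ell$, so that its first half belongs to a vertex of $V'\cup C$ and its second half to a vertex of $V''\cup C$. At most $(\nu+c)\ell$ of the $2Q\ell$ columns contain $\star$, and all other letters in a column agree. Hence $\operatorname{col}(X_0)\le R_0$.

*Negative instances.* We show that $\operatorname{scs}^*(X_0)\ge R_0+\gamma/(4q)$, which gives the lemma with $\zeta=\gamma/(8q)$. Suppose not. Then, for some $r\ge q$, a word $z$ contains all the $x^r$ and has length $S\ell+E$, where $S=2rQ$ and

$$E<r\ell(\nu+c+\gamma\nu/2)\le2r\ell\nu=S\ell/q.\tag{3.1}$$

Fix an embedding of $\omega^{2r}$ in $z$. Call its letters *regular* and the other $E$ letters *extra*. Cut $z$ into *slots* $0,\dots,S-1$, so that the regular letters of slot $i$ spell $\beta_{i\bmod Q}$. Group the slots into *rounds* of $Q$ slots, numbered from 0, and each round into *cells* of $q$ slots. In round $t$, the cell of vertex $v$ has *center* $tQ+qv+q/2$.

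An interval $I$ of slots is *dense* if $|I|\ge q/2$ and it contains at least $|I|\ell/2$ extra letters. A center is *open* if its cell contains at least $\ell$ extra letters or if it lies in a dense interval. Let $V_t$ be the set of vertices whose center in round $t$ is open.

A minimal family of dense intervals with the same union as all of them covers each slot at most twice. Its total length is therefore at most $4E/\ell$. A dense interval $I$ contains at most $3|I|/q$ centers. Thus

$$\sum_t|V_t|\le(1+12/q)E/\ell.\tag{3.2}$$

**Claim.** *For every edge, and for all but at most $108r/q$ values $t\in\{1,\dots,2r-3\}$, one end of the edge is in $V_t$ and the other is in $V_{t+1}$.*

To prove the claim, embed the word $(\omega_u\omega_v)^r$ of the edge in $z$, and number its blocks $0,\dots,S-1$. Call $(j,i)$ a *contact* if a letter of block $j$ is mapped into slot $i$. Contacts are totally ordered componentwise, so $b$ blocks and $b'$ slots form fewer than $b+b'$ contacts.

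A contact is an *anchor* if block $j$ is not $\star^\ell$ and $i\equiv j\pmod Q$. Its *lag* is $(i-j)/Q$. Any other contact maps at most $\ell/q$ letters to regular letters.

By (3.1), anchors map at least $(1-3/q)S\ell$ letters to regular letters. Each block and each slot accounts for at most $\ell$ of these. So at most $3S/q$ blocks, and at most $3S/q$ slots, belong to no anchor. In particular, at most $6r/q$ rounds contain no anchor.

Between consecutive anchors of different lags lie at least $Q-1\ge Q/2$ blocks, or that many slots, belonging to no anchor. So the lag changes at most $24r/q$ times.

Call $t$ *steady* if rounds $t-1$ and $t+2$ contain anchors and all anchors in rounds $t-1,\dots,t+2$ have the same lag $\lambda$. At most $2\cdot6r/q+4\cdot24r/q=108r/q$ values are not steady.

Let $t$ be steady. The blocks $j$ for which $j+\lambda Q$ is in round $t$ or $t+1$ spell $\omega_u\omega_v$ or $\omega_v\omega_u$. Let $j$ be either of the two star blocks among them. It suffices to show that the center $j+\lambda Q$ is open.

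Take the last anchor before block $j$ and the first anchor after it. Both have lag $\lambda$. The closed interval $I$ between their slots therefore contains the center, and exactly $|I|-2$ blocks lie strictly between their blocks. These blocks are mapped into $I$ and belong to no anchor.

- If $|I|\le q/2$, then $I$ lies in the cell of the center. It contains the $\ell$ stars, which are extra.
- Otherwise $I$ contains at least $(|I|-2)\ell-2|I|\ell/q\ge|I|\ell/2$ extra letters, so it is dense.

The claim follows.

Let $e_t$ be the number of edges for which the conclusion of the claim fails at $t$. Add their ends to both $V_t$ and $V_{t+1}$. Every edge now has one end in the first set and the other in the second. So the two sets cover all vertices, and removing their intersection leaves a bipartite graph. For the original sets this gives

$$|V_t|+|V_{t+1}|+4e_t\ge\nu+c+\gamma\nu.$$

Sum over $t=1,\dots,2r-3$. Using (3.1), (3.2) and $\sum_te_t\le324r\nu/q$, we obtain

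$$2r(\nu+c+\gamma\nu/2)+1344\,r\nu/q>2r(\nu+c+\gamma\nu)-6\nu.$$

Since $r\ge q$, this implies $\gamma<1350/q$, a contradiction. □

### 3.3. Amplifying the gap

**LEMMA 3.2.** *For every $G>1$ there is a constant $K$ such that the following is NP-hard. Given $X$ over $K$ letters and a rational $R\in[1,K]$, distinguish $\operatorname{col}(X)\le R$ from $\operatorname{scs}^*(X)\ge GR$.*

*Proof.* Let $X,Y$ have word lengths $L_X,L_Y$ and alphabet sizes $K_X,K_Y$. Fix an integer $h\ge1$. To form $x\otimes y$, replace each letter $a$ of $x$ by a copy of $y^h$ in which every letter $b$ becomes $(a,b)$. Let $X\otimes Y$ be the set of all these words. We prove

$$\operatorname{col}(X\otimes Y)\le\operatorname{col}(X)\operatorname{col}(Y)+\frac{K_XK_Y}{h},\qquad \operatorname{scs}^*(X\otimes Y)\ge\operatorname{scs}^*(X)\operatorname{scs}^*(Y).$$

For the first inequality, take optimal delays and delay $x\otimes y$ by $s_xhL_Y+s_y$. If $L_Y\le j<hL_Y$, column $ihL_Y+j$ is the Cartesian product of column $i$ of $X$ and column $j$ of $Y$. The other columns form a fraction $1/h$ of the total.

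For the second, let $z$ contain all the words $(x\otimes y)^r$. Obtain $z'$ by stably sorting the letters of $z$ by their first component and then erasing that component.

Fix $y$, and embed $(x\otimes y)^r$ in $z$ for every $x$. Each letter $a$ of $x^r$ receives an interval of $z$ containing a copy of $y^h$ with first component $a$. Property 1 gives $\sum_aN_a\ge N$, where $N=\lceil rL_X\operatorname{scs}^*(X)\rceil$. Hence $z'$ contains $y^{hN}$. Neither $z'$ nor $N$ depends on $y$, so $|z|\ge hNL_Y\operatorname{scs}^*(Y)$, as required.

Now choose a constant $j$ with $(1+\zeta)^j\ge2G$. Let $X$ be the product of $j$ copies of $X_0$, and take $K=K_0^j$, $h=2^jK$ and $R=2R_0^j\le K$. The size of $X$ is polynomial. A positive instance has $\operatorname{col}(X)\le R_0^j+2^jK/h\le R$. A negative instance has $\operatorname{scs}^*(X)\ge(1+\zeta)^jR_0^j\ge GR$. □

### 3.4. From words to chains

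Consider independent chains of sequential tasks, each task colored red or white. An *execution* is a schedule on unlimited processors. Its *red time* is the measure of the union of the execution intervals of its red tasks.

**LEMMA 3.3.** *Let $1/\varepsilon>12$ be a fixed integer. Consider chains all of total length $T$, where $T$ is polynomially bounded, $\varepsilon T$ is an integer, and all tasks have integer lengths at most $\varepsilon T$. It is NP-hard to distinguish the following cases.*

1. *Some execution has integer starting times, ends by $(1+\varepsilon)T$, and has red time at most $\varepsilon T$.*
2. *Every execution, of any length, has red time at least $(1-2\varepsilon)T$.*

*Proof.* Apply Lemma 3.2 with $G=12/\varepsilon^2$. Let the words have length $L$ and letters $1,\dots,K$. Put $\eta=\varepsilon/(4K)$ and $\sigma=\lfloor\varepsilon/(2\eta R)\rfloor$. Then

$$\sigma\le2K,\qquad \varepsilon/4\le\sigma\eta R\le\varepsilon/2.$$

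We use $\sigma$ time scales, defined by

$$u_1=1,\qquad D_i=L2^Ku_i/\eta,\qquad u_{i+1}=2D_i/\varepsilon,\qquad T=u_{\sigma+1}.$$

At scale $i$, the letter $a$ is encoded by $2^{K-a}$ repetitions of the following pair: a red task of length $2^au_i$, then a white task of length $(1/\eta-1)2^au_i$. Every letter thus has length $2^Ku_i/\eta$, and every word has length $D_i$.

For each $x\in X$ and each $i\le\sigma$, create the chain encoding $x^{r_i}$ at scale $i$, where $r_i=T/D_i$. Note that $\varepsilon r_i$ is an integer. The construction is polynomial because $\sigma\le2K$.

*Positive instances.* Delay each chain of $x$ by $s_x$ times the length of one of its letters, and then run it without waiting. All chains end by $(1+\varepsilon)T$. Equal letters in the same column and scale have coinciding red tasks. So scale $i$ has red time at most $(r_i+1)LR\,2^Ku_i\le2\eta RT$. The total is at most $\varepsilon T$.

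*Negative instances.* Suppose the union of the red intervals has measure less than $(1-2\varepsilon)T$. Let $B_i$ be the union of its connected components whose lengths lie in $[u_i,u_{i+1})$. The sets $B_i$ are disjoint.

In the chain of $x$ at scale $i$, the $r_i$ copies of $x$ have disjoint spans of length at least $D_i$. A component of length $b\ge u_{i+1}$ meets at most $b/D_i+2\le(1+\varepsilon)b/D_i$ of them. So at least $\varepsilon r_i$ copies meet no such component, and their red tasks lie in $B_i$.

Keep $\varepsilon r_i$ such copies for each $x$, and apply Property 1 to the spans of their letters. We get

$$\sum_aN_a\ge\varepsilon r_iL\,GR.$$

Take $N_a$ disjoint spans of the letter $a$. Their red tasks have total length $N_a2^Ku_i$, and their starting times are at least $2^au_i/\eta$ apart. A component of length $b$ contains none of them if $b<2^au_i$. Otherwise those it contains have total length at most $2^au_i+\eta b$. Summing over $a$ gives at most $2b+K\eta b\le3b$ for this component. Therefore

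$$|B_i|\ge\tfrac13\,2^Ku_i\sum_aN_a\ge\tfrac13\,\varepsilon\eta GRT.$$

The red time is then at least $\sigma\varepsilon\eta GRT/3\ge T$, a contradiction. □

### 3.5. Nesting the construction

We now prove Theorem 1.1. Take an instance of Lemma 3.3 with $N$ chains, and set

$$H=T/\varepsilon,\qquad F_j=H^{j-1},\qquad B=kNF_k+1,\qquad M=NB,\qquad m=M+kN.$$

Let $P_1$ be a loop of $M$ unit tasks, called a *unit loop*. For $2\le j\le k$, let $P_j$ be the parallel composition of:

- a series of $H$ copies of $P_{j-1}$;
- $N$ programs, obtained from the chains by multiplying all lengths by $F_{j-1}/\varepsilon$ and replacing each red task with a loop of $B$ red tasks of the same length.

Each scaled chain has length $F_j$. The graph $P_j$ has depth $j$ and contains $F_j$ unit loops, which are totally ordered. The graph $P_2$ is a batch.

Our instance is $P_k$ on $m$ processors. It has polynomial size. Every task has length at most $\varepsilon F_k$, and $\mathrm{OPT}\ge F_k$, so the grain is at most $\varepsilon$.

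**LEMMA 3.4.** *In the positive case, $\mathrm{OPT}\le(1+\varepsilon)^{k-1}F_k$.*

*Proof.* For each $j$ the copies of $P_j$ are totally ordered, so at most $kN$ white tasks can run at once. It suffices to schedule $P_j$ in time $(1+\varepsilon)^{j-1}F_j$ with at most $M$ non-white tasks running at once. This is clear for $j=1$.

For $j\ge2$, put $f=(1+\varepsilon)^{j-2}F_{j-1}/\varepsilon$. Schedule the $N$ programs by multiplying the starting times of Lemma 3.3 by $f$. At most $NB=M$ red tasks run at once. The time axis is divided into $(1+\varepsilon)T$ frames of length $f$, of which at least $T$ meet no red task. By induction, each of these can hold $1/\varepsilon$ consecutive copies of $P_{j-1}$. This places all $H$ copies. □

**LEMMA 3.5.** *In the negative case, $\mathrm{OPT}\ge(2-2^{1-k}-12\varepsilon)F_k$.*

*Proof.* Fix a schedule. A unit loop is *fast* if all its tasks run at some common date. For each fast loop, choose one such date and call it a *cut*. A unit loop that is not fast has two tasks with disjoint execution intervals, so its span has length at least 2.

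There are at most $F_k$ cuts, and at most $kN$ red tasks run at each. By the choice of $B$, every red loop therefore has a task whose execution contains no cut. Choose one as its representative.

Let $\rho_j=2-2^{1-j}-12\varepsilon>0$. We show by induction that every copy of $P_j$ has a span of length at least $\rho_jF_j$. This is clear for $j=1$.

Take a copy of $P_j$ with $j\ge2$, whose span has length $Z$. The white tasks and the representatives of its $N$ programs form a scaled execution of the chains. Let $U$ be the union of the execution intervals of these representatives, and let $u=|U|$. Then $U$ contains no cut, and $u\ge(1-2\varepsilon)F_j$ by Lemma 3.3. Each component of $U$ has length at least $F_{j-1}/\varepsilon$.

Write $\rho=\rho_{j-1}$. The $H$ copies of $P_{j-1}$ have disjoint spans, of three kinds.

- A span contained in $U$ has no fast loop, so its length is at least $2F_{j-1}$.
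- A span disjoint from $U$ has length at least $\rho F_{j-1}$.
- Any other span has an endpoint of a component of $U$ in its interior. There are at most $2\varepsilon u/F_{j-1}$ of these.

Counting the copies and multiplying by $F_{j-1}$ gives $F_j\le u/2+(Z-u)/\rho+2\varepsilon u$. Equivalently,

$$Z\ge\rho F_j+(1-\rho/2-2\varepsilon\rho)\,u.$$

The coefficient of $u$ lies in $[0,1]$, because $0<\rho\le2-12\varepsilon$. Hence $Z/F_j\ge1+\rho/2-6\varepsilon=\rho_j$. □

As $\varepsilon$ tends to 0, the ratio of the bounds in Lemmas 3.5 and 3.4 tends to $2-2^{1-k}$, and the grain tends to 0. This proves Theorem 1.1.

## 4. Description of the scheduling algorithm for batches

### 4.1. Principle

Given a deadline $d$, the algorithm does one of two things. It either delivers a schedule of length $(\frac32+O(\varepsilon))d$, or correctly reports that no schedule of length at most $d$ has all its tasks lasting at most $\theta d$. The constants hidden in $O(\varepsilon)$ are absolute.

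A bounded number of *heavy* programs are scheduled jointly by dynamic programming. The other, *light*, programs are smoothed so that their load is nearly constant. A shelf of height 1 receives the light programs together with half of the heavy schedule, run at half speed. A shelf of height $\frac12$ receives the other half.

Let $1/\varepsilon\ge80$ be an integer, and set

$$d'=(1+\varepsilon)^2d,\quad s=\varepsilon^{-6},\quad \delta_j=\varepsilon^{2j}d',\quad \theta=\varepsilon\delta_s/d,\quad \kappa=\varepsilon^4\theta/2.$$

The constants $\theta$ and $\kappa$ depend only on $\varepsilon$. For $0\le j\le s$, divide $[0,d')$ into *$j$-windows* of length $\delta_j$. A task, with all its work, belongs to the window in which it starts.

### 4.2. A relaxed solution

Round all durations up to multiples of $\theta d/n$. From now on, time and work refer to these reservations. When Property 2 reduces a task of work $w$ to $p$ processors, we reserve time $w/p$ for it. A task may finish before its reservation ends, which is harmless.

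A schedule is *aligned* if it uses at most $m$ processors, ends by $d'$, and every task has a duration $t\le\theta d$ and starts at a multiple of $\varepsilon t$. We look for the following.

- (C1) At most $2/\kappa$ programs, called heavy, have a joint aligned schedule.
- (C2) Each other program, called light, has its own aligned schedule, of work at most $\kappa md$.
- (C3) The total work in each $s$-window is at most $(1+\varepsilon)m\delta_s$.

**LEMMA 4.1.** *Conditions (C1)–(C3) can be met if some schedule of length at most $d$ has all its tasks lasting at most $\theta d$. In polynomial time one can find a solution of (C1)–(C3) or decide that none exists.*

*Proof.* Round the durations in the given schedule, keeping the order of every pair of tasks with disjoint execution intervals. This preserves feasibility and adds at most $\theta d\le\varepsilon d$ to the length.

Multiply all starting times by $1+\varepsilon$, and postpone each task of duration $t$ to the next multiple of $\varepsilon t$. Each task stays inside its dilated interval, so the result is aligned. Declare heavy the programs of work greater than $\kappa md$. Then (C1) and (C2) hold, and (C3) follows from $\theta d=\varepsilon\delta_s$.

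For the algorithm, enumerate the heavy set. All dates and works are polynomially bounded multiples of $\varepsilon\theta d/n$. A dynamic program sweeps the dates and records, for each heavy program, its current stage and the number of tasks of that stage already started. For a malleable task it also records the allotment and the starting date. For a loop it records the numbers of tasks started at the last $1/\varepsilon$ admissible dates. Finally, it records the work in each of the constantly many $s$-windows.

There are polynomially many states, so we obtain all achievable work vectors of the heavy set. We do the same for each light program separately. Choosing vectors that satisfy (C3) is a multiple-choice knapsack problem of constant dimension with polynomially bounded entries. It is solved by dynamic programming. □

### 4.3. Few processors

Suppose $m<2\varepsilon^{-4}$. Every light program then has work at most $\varepsilon d$. Split the heavy tasks into two halves according to whether they start before $d'/2$.

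Apply Property 3 to the half of smaller work and to the light programs, with $D=(1+\varepsilon)d'/2$ and $p=m$. Its hypothesis follows from (C3). This gives a shelf of height $(1+O(\varepsilon))d$. The other half keeps its schedule, in a shelf of height $d'/2+\theta d$. Execute first the shelf containing the earlier half. The total length is $(\frac32+O(\varepsilon))d$.

From now on, assume $m\ge2\varepsilon^{-4}$.

### 4.4. Smoothing the light programs

Let $g_j$ be the function on $[0,d')$ whose value on a $j$-window is the light work of that window divided by $\delta_j$. Then $0\le g_j\le(1+\varepsilon)m$, and $g_j$ is obtained by averaging $g_{j+1}$ over $j$-windows.

The differences $g_{j+1}-g_j$ are therefore orthogonal. Their mean squares sum to the variance of $g_s$, which is at most $m^2$. So for some $j<s$ the mean of $|g_{j+1}-g_j|$ is at most $\varepsilon^3m$. Fix this $j$.

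Call the $j$-windows *periods* and the $(j+1)$-windows *steps*. Their lengths are $\Lambda=\delta_j$ and $\delta=\varepsilon^2\Lambda$. A period is *balanced* if the mean of $|g_{j+1}-g_j|$ on it is at most $\varepsilon^2m$. At most a fraction $\varepsilon$ of the periods are unbalanced.

For a balanced period, let $g$ be the value of $g_j$ on it. For an unbalanced period, let $g=(1+\varepsilon)m$. In both cases,

$$\text{any $h$ steps of the period carry light work at most }h\delta g+m\delta.\tag{4.1}$$

Put $\lambda=1+10\varepsilon$. Since $\varepsilon\le1/80$, we have

$$(1+\varepsilon)m/\lambda+8\varepsilon m\le m.\tag{4.2}$$

**LEMMA 4.2.** *The light tasks of a period can be scheduled, in polynomial time, with length $(1+O(\varepsilon))\Lambda$ on at most $g/\lambda+7\varepsilon m$ processors.*

*Proof.* Let $p=\lfloor\varepsilon^4m\rfloor$. By Property 2, the tasks of one light program in one step can be executed on $p$ processors in time $\delta+\theta d+\kappa md/p\le\lambda\delta$. Plan the tasks of the $i$-th step in $[(i-1)\lambda\delta,i\lambda\delta)$.

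*Random delays.* All planned dates are multiples of some $\xi\le\delta/n$, with $d/\xi$ polynomially bounded. Choose a prime $V$ such that $\Delta=V\xi$ lies between $\lambda\delta/\varepsilon$ and $2\lambda\delta/\varepsilon$. Then $V\ge n$. Evaluate a uniformly random polynomial of degree at most 2 over $\mathbb F_V$ at a different point for each program, and delay the program by $\xi$ times this value. The delays are uniform and 3-wise independent.

The expected load at any date is $1/\Delta$ times the work of the undelayed plan in an interval of length $\Delta$. Such an interval meets the plans of at most $(1+2\varepsilon)\Delta/(\lambda\delta)$ steps. By (4.1), the expected load is at most

$$\mu=g/\lambda+4\varepsilon m\le m.$$

Call a task *crowded* if, at its planned start, the other programs have load greater than $\mu+\varepsilon m$. Condition on the delay of its own program. The loads of the other programs are then pairwise independent and lie in $[0,p]$, so their sum has variance at most $pm\le\varepsilon^4m^2$. By Chebyshev's inequality, the task is crowded with probability at most $\varepsilon^2$.

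Trying all $V^3$ polynomials, we find delays for which the crowded tasks have total work at most $2\varepsilon^2m\Lambda$. The other tasks have load at most $\mu+\varepsilon m+p$ at every date. To see this, look at the starting date of the running task that started last.

*Executing the plan.* Give the crowded tasks a reserve of $\lceil\varepsilon m\rceil+p$ further processors. Start each task when a clock reaches its planned date. If a crowded task finds too few free processors in the reserve, stop the clock until it can start. Running tasks continue meanwhile.

Every task ends no later than the moment the clock reaches its planned completion. So precedence constraints, and the load bound for the tasks that are not crowded, are preserved. While the clock is stopped, more than $\varepsilon m$ reserve processors are busy. The stops therefore last at most $2\varepsilon\Lambda$ in total.

The length is at most $\lambda\Lambda+\Delta+2\varepsilon\Lambda=(1+O(\varepsilon))\Lambda$. The number of processors is at most $\mu+2\varepsilon m+2p+1\le g/\lambda+7\varepsilon m$. □

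### 4.5. Building the two shelves

We execute the periods one after another.

In a balanced period, split the heavy tasks according to the half of the period in which they start. By (C3), one half has work at most $((1+\varepsilon)m-g)\Lambda/2$. Property 3, with $D=\lambda\Lambda/2$ and an empty second set, executes it in time $\lambda\Lambda$ on at most

$$\frac{(1+\varepsilon)m-g}{\lambda}+1$$

processors. By Lemma 4.2 and (4.2), it fits beside the light tasks in a shelf of height $(1+O(\varepsilon))\Lambda$.

The other half keeps its schedule from (C1), in a shelf of height $\Lambda/2+\theta d$. As before, the shelf containing the earlier half is executed first.

In an unbalanced period, execute the light tasks by Lemma 4.2, and then the heavy tasks as in (C1). This takes time $(2+O(\varepsilon))\Lambda$.

Every program has been cut according to the starting times of a feasible schedule, and its parts are executed in that order. Hence all precedence constraints hold. Since at most a fraction $\varepsilon$ of the periods are unbalanced, the total length is $(\frac32+O(\varepsilon))d$.

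If the grain is at most $\theta$, Lemma 4.1 shows that no deadline $d\ge\mathrm{OPT}$ is rejected. By monotony, OPT lies between $\sum_it_{i,1}/m$ and $\sum_it_{i,1}$. We try a geometric sequence of deadlines of ratio $1+\varepsilon$ covering this range, and keep the best schedule. Rescaling $\varepsilon$ proves Theorem 1.3.

## 5. Conclusion

For non-preemptive scheduling with $m$ part of the input, series-parallel graphs have the same approximation threshold as arbitrary graphs, namely 2. This holds for sequential tasks and for monotonic malleable tasks. For batches of small grain the threshold is $\frac32$, and two shelves per period attain it. The lower bounds rest on the fact that a composition of monotonic tasks need not be monotonic.

Several questions remain open. We do not know whether Theorem 1.3 holds without the bound on the grain, or whether $2-2^{1-k}$ is the threshold for all graphs of depth $k$. The degree of the polynomial running time in Section 4 grows quickly with $1/\varepsilon$, so a practical version would need new ideas. Finally, the reduction uses uninterruptible tasks of many different lengths. It leaves open the series-parallel problem with unit tasks or with preemption.
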